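# Convex Federated Learning Is Harder Than Averaging: Nearly $d^{4/3}$ Bits per Device Are Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits a server must exchange with $m$ devices to minimize the average of their convex losses in $d$ dimensions, when local computation is free. Averaging $m$ vectors costs about $d$ bits per device. When devices are numerous, least squares regression costs no more, up to logarithms, and it has been open whether the same holds for all convex losses. We show that it does not. For every $\eta>0$, and for $m$ any sufficiently large polynomial in $d$, reaching inverse-polynomial accuracy on smooth convex losses requires $m\,d^{4/3-\eta}$ bits. The bound applies to every randomized protocol over point-to-point links, with no restriction on rounds, compression, device selection or device memory.

## 1 Introduction

In federated learning (FL), a server trains a model on data that stays on many devices (McMahan et al., 2017). Acar et al. (2021) argue that devices should spend computation to save transmissions. Their method, FedDyn, lets each device minimize a regularized loss exactly, and they compare methods by the number of models transmitted. They stress the massively distributed regime. We ask how far this approach can go: with unlimited computation and very many devices, how many bits must a typical device send and receive?

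*Optimization versus Averaging.* A device must exchange about one model's worth of bits, even to compute an average (Alistarh & Korhonen, 2021). Often this suffices. Least squares can be solved with $\tilde O(md+d^2)$ bits, with only logarithmic dependence on conditioning (Ghadiri et al., 2024). Variance reduction uses $\tilde O(m)$ gradients whenever the condition number is at most $m$ (Allen-Zhu, 2017). One might therefore hope that $\tilde O(md+\mathrm{poly}(d))$ bits suffice for every convex problem.

This hope is hard to refute. A two-party lower bound that is polynomial in $d$ disappears into the additive term. A lower bound on rounds does not help either, since a round may carry only a few bits. One must show that most devices pay for a nearly full model many times, however much is prepared in advance.

**Contributions.**

- We prove that smooth convex FL needs $m\,d^{4/3-\eta}$ bits (Theorem 1). To our knowledge, this is the first randomized lower bound for sums of convex losses that remains superlinear in $d$ per device when $m$ is an arbitrarily large polynomial in $d$.
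- The bound separates general convex losses from least squares, and point-to-point links from broadcast, by a factor of nearly $d^{1/3}$. It extends to strongly convex losses.
- The proof gives a way to make many inner product problems share the same coordinates and to force them to be solved in sequence. Each stays hard after preprocessing that is far longer than a model.

**Related Work.** One line of work counts rounds or oracle calls. It includes the analyses of FedDyn (Acar et al., 2021; Dai & Yan, 2026) and the lower bounds of Arjevani & Shamir (2015) and Woodworth & Srebro (2016). Their multi-round lower bounds restrict what devices may compute.

A second line counts bits, starting with Tsitsiklis & Luo (1987). Alistarh & Korhonen (2021) prove an unconditional bound of $md$ times a logarithm. Vempala et al. (2020) and Ghadiri et al. (2024) prove randomized bounds of the form $md+d^2$, times the precision, for linear problems. Ghadiri et al. also solve well-conditioned linear programs with $\tilde O(md^{3/2}+d^2)$ bits. For general convex losses, cutting planes use $\tilde O(md^2)$ bits.

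Lower bounds of order $md^2$ are known in two other settings: deterministic protocols that solve linear systems exactly (Vempala et al., 2020), and regression with an additively shared data matrix (Li et al., 2023). In the latter, the objective is not a sum of local convex losses.

We borrow several ideas. Hidden chains in convex optimization go back to Nemirovski (1994), and Assadi et al. (2019) prove round lower bounds for distributed linear programming. Our addresses are a nested form of the polynomial designs of Nisan & Wigderson (1994). Our pointers are secret-shared as in Shamir (1979). Lemma 7 is a quantitative form of the Gaussian inequality behind the Gap-Hamming bound of Chakrabarti & Regev (2012), and the use of a random sign there is theirs.

## 2 Method

Device $k\in[m]$ holds a loss $L_k:\mathbb R^d\to\mathbb R$, and the server wants to minimize
$$\ell(\theta)=\frac1m\sum_{k\in[m]}L_k(\theta).$$
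An instance is *admissible* if every $L_k$ is convex and $1$-smooth, and $\ell$ attains its minimum $\ell_*$ in the unit ball.

We use the coordinator model. At each step the server, based on all bits so far, sends one bit to a device, asks a device for one bit, or stops and outputs a model. The *local transcript* of a device lists the bits it has exchanged, with their directions. Its answers are arbitrary measurable functions of its loss and its local transcript. All parties share randomness. The *cost* is the worst-case total number of bits.

**Hard Instances.** Fix an integer $r\ge2$, and let $q$ be a prime that is large in terms of $r$. All asymptotic notation in the construction and proofs refers to $q\to\infty$ with $r$ fixed. Set
$$g=6r+4,\qquad \Delta=rg,\qquad W=\Big\lfloor \frac{q}{20r\Delta^r}\Big\rfloor,\qquad T=W^r,\qquad h=q^r,$$
$$Q=q^{3r+1},\qquad D=q^6Q,\qquad \rho=q/\sqrt D,\qquad \zeta=q^{-r-1}.$$
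The instance hides a walk of length $T=\Theta(q^r)$ in dimension at most $2D$.

*States and moves.* A *state* is a tuple $s=(t;a_0,\dots,a_{r-1})$, with a time $t\in\{0,\dots,T\}$ and keys $a_i\in\mathbb F_q^g$. There are $N=q^{O(1)}$ states.

A *move* is a polynomial $f$ over $\mathbb F_q$ of degree at most $(q-1)/2$. Its *key* consists of the top $g$ of its $(q+1)/2$ coefficients. Applying $f$ to $s$ advances the time to $t+1$ and overwrites $a_i$ with the key of $f$ for every $i$ such that $W^i$ divides $t+1$. The start state is $s_0=(0;a,\dots,a)$ with $a$ uniformly random.

*Cells.* For a state $s$ at time $t<T$, write $t=\sum_{i=1}^r t_iW^{i-1}$ in base $W$, and view the digits as elements of $\mathbb F_q$. Let $P_{s,i}$ be the polynomial with coefficient list $(a_i,\dots,a_{r-1})$. Its degree is less than $\Delta$. In each *channel* $z\in\mathbb F_q$, the state occupies the *cell*
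$$c(s,z)=\big(t,\ z,\ P_{s,0}(z),\ P_{s,1}(t_1),\dots,P_{s,r-1}(t_{r-1})\big).$$
There are $Tq^{r+1}\le Q/h$ possible cells.

*Signatures.* Fix vectors $u_s\in\{\pm h^{-1/2}\}^h$ such that
$$|\langle u_s,u_{s'}\rangle|\le 0.1\ \ (s\ne s'),\qquad \sum_{s\in I}u_su_s^\top\preceq\Gamma\,\mathrm{Id}\ \ \text{ whenever }|I|=h, \tag{1}$$
where $\Gamma=O(\ln q)$. Random signs satisfy this. The first property follows from Hoeffding's inequality. The second follows from a union bound, since an $h\times h$ sign matrix has norm $O(\sqrt h+x)$ except with probability $2e^{-x^2}$ (Vershynin, 2018, Theorem 4.4.5).

Each cell $c$ receives an independent standard Gaussian matrix $M_c\in\mathbb R^{D\times h}$. Let $M$ be their collection, and put $v_{s,z}=M_{c(s,z)}u_s$. We call $M$ *regular* if all its columns have norm at most $2\sqrt D$ and
$$\big|\langle v_{s,z},v_{s',z}\rangle/D-\langle u_s,u_{s'}\rangle\big|\le q^{-2}\quad\text{whenever }c(s,z)=c(s',z).$$
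By Bernstein's inequality, $M$ is regular with probability $1-o(1)$.

*The model.* It consists of $y\in\mathbb R^D$ and, for each cell $c$, variables $p_c\in\mathbb R$, $x_c\in\mathbb R^h$ and $(\xi_{c,j})_{j\in\mathbb F_q}$. These are at most $2D$ coordinates, and any further coordinates are ignored.

A *walk* applies moves $f'_0,\dots,f'_{T-1}$ from $s_0$ and passes through states $s'_0,\dots,s'_T$. It also chooses numbers $\alpha_{t,z}\in[0.9,1.1]$ with $\frac1q\sum_z\alpha_{t,z}=1$ for every $t$. Its *point* has, in each visited cell $c=c(s'_t,z)$,
$$p_c=1,\qquad x_c=u_{s'_t},\qquad \xi_{c,f'_t(z)}=\alpha_{t,z}-\tfrac12 .$$
All its other cell variables are zero, and $y=\sum_cM_cx_c$. Let $\Theta$ be the convex hull of these points. It depends only on $M$ and $s_0$.

> **Construction 1.**
>
> 1. One device holds $\tilde L(\theta)=\mathrm{dist}(\theta,\Theta)^2$. The others form $q$ groups of $n=\lfloor(m-1)/q\rfloor\ge100N$ devices, one group per channel. Leftover devices hold the zero loss.
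> 2. A device in group $z$ draws $h$ independent *rows* $b\sim\mathcal N(0,\mathrm{Id}_D)$ for every cell of channel $z$ and every *label* $j\in\mathbb F_q$. It has at most $Q$ rows.
> 3. Each state $s$ with time less than $T$ receives an independent uniform move $f_s$. It also receives one *reader* in each group, chosen uniformly subject to all readers being distinct. The other devices in the groups are *ordinary*.
> 4. In the reader of $s$ in group $z$, a uniformly chosen row with cell $c(s,z)$ and label $f_s(z)$ is shifted by $\chi\rho v_{s,z}$, where $\chi$ is a uniform sign. The resulting *planted row* $b$ has *amplitude* $A_{s,z}=\chi\langle b,v_{s,z}\rangle/(\rho D)$.
> 5. If $M$ is regular, the Gaussian parts of the $q$ planted rows of each $s$ are conditioned on $\big|\frac1q\sum_zA_{s,z}-1\big|\le\zeta$.
> 6. For a row $b$ with cell $c$, and each cell $c'\ne c$, let $w_{b,c'}$ be $M_{c'}^\top b/(\rho D)$, with entries clipped to $[-\sqrt D,\sqrt D]$ and rounded to multiples of $\zeta/D$. With $c$ and $j$ denoting the cell and label of $b$, device $k$ holds
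> $$\tilde L_k=\sum_{b}\sum_{\pm}\Big(\pm\varphi_b-\tfrac12p_c-\xi_{c,j}-2\zeta\Big)_+^2,\qquad \varphi_b=\frac{\langle b,y\rangle}{\rho D}-\sum_{c'\ne c}\langle w_{b,c'},x_{c'}\rangle .$$
> 7. All losses are rescaled as $L_k(\theta)=D^{-5}\tilde L_k(D\theta)$.

The *true states* $s_0,\dots,s_T$ are obtained by applying $f_{s_t}$ to $s_t$ at every step.

*Intuition.* On $\Theta$, the vectors $w_{b,c'}$ cancel the contributions of all other cells, so that $\varphi_b\approx\langle b,M_cx_c\rangle/(\rho D)$. All cells therefore share the $D$ coordinates of $y$, and yet a device is never told $M_c^\top b$ for the row's own cell. In state $s$, the planted rows of $s$ read about $\pm1$ and all other rows read about $0$. This forces the move $f_s$.

To find a planted row, the server and a device must test a correlation of size $\rho$ between two $D$-dimensional vectors. This takes nearly $D$ bits. Preparing in advance for most signatures takes nearly $hD$ bits, and $h\ge T$. Hence a typical device pays nearly $TD$ bits, which is about $D^{4/3}$.

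### 2.1 Communication Analysis

**Theorem 1.** *For every $\eta>0$ there is a constant $C$ with the following property. Let $d\ge C$ and $d^C\le m\le\exp(d^{1/C})$. Suppose that, on every admissible instance, a protocol outputs with probability at least $1/2$ a model $\theta$ such that*
$$\ell(\theta)-\ell_*\le\frac1{m\,d^{8}}.$$
*Then its cost is at least $m\,d^{4/3-\eta}$. This holds even if the protocol only has to succeed when the losses are nonnegative and share a zero in the unit ball.*

The proof is in Appendix A. Take $m$ to be a large power of $d$. It follows that, for any $\beta<4/3$ and any polynomial, no protocol reaches accuracy $\varepsilon$ at cost $(md^{\beta}+\mathrm{poly}(d))\,\mathrm{polylog}(md/\varepsilon)$. In the metric of Acar et al. (2021), the average device must exchange the equivalent of nearly $d^{1/3}$ uncompressed models.

The same bound holds for $2$-smooth, $\mu$-strongly convex losses at accuracy $\mu/2$, where $\mu=1/(md^8)$. To see this, add $\frac\mu2\|\theta\|^2$ to every loss. An accuracy below $1/m$ is natural here, since $\tilde O(m+\sqrt{m/\varepsilon})$ gradients suffice for admissible instances (Allen-Zhu, 2017).

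**Point-to-Point vs. Broadcast.** If the losses share a zero, the standard cutting-plane protocol takes $\tilde O(d)$ iterations. In each, the server announces a model, every device reports in one bit whether its loss is large, and one device uploads a gradient. When an announcement is charged only once, the total is $\tilde O(md+d^2)$ bits. Theorem 1 shows that no protocol matches this when each device's copy is charged.

## 3 Conclusion

Free local computation does not reduce convex FL to the cost of averaging. Even with very many devices, the average device must exchange nearly $d^{4/3}$ bits. We do not prove a matching upper bound. One of our devices holds a polytope with no polynomial bound on its number of facets, so linear programs with polynomially many constraints are not covered. The constant $C$ grows as $\eta\to0$, and the result is asymptotic.

## References

- D. A. E. Acar, Y. Zhao, R. Matas Navarro, M. Mattina, P. N. Whatmough, V. Saligrama. Federated learning based on dynamic regularization. ICLR, 2021.
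- D. Alistarh, J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.
- Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. Inventiones Mathematicae, 1998.
- A. Chakrabarti, O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM Journal on Computing, 2012.
- S. Dai, M. Yan. Federated optimization under averaged strong convexity assumption. arXiv:2611.39302, 2026.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
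- Y. Li, H. Lin, D. P. Woodruff. $\ell_p$-regression in the arbitrary partition model of communication. COLT, 2023.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.
- N. Nisan, A. Wigderson. Hardness vs randomness. Journal of Computer and System Sciences, 1994.
- A. Shamir. How to share a secret. Communications of the ACM, 1979.
- M. Talagrand. Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis, 1996.
- J. N. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. Journal of Complexity, 1987.
- S. S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. SODA, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
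- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

## A Proof

Throughout, $2D\le d$, $n\ge100N$ and $m\le e^q$. Let $E=\lfloor nQ/100\rfloor$. Theorem 1 follows from two lemmas.

**Lemma 1.** *There is a map $\mathrm{dec}$, depending only on $M$ and $s_0$, such that the following holds with probability $1-o(1)$. The instance is admissible, its losses share a zero in the unit ball, and every $\theta$ with $\ell(\theta)\le1/(md^8)$ has $\mathrm{dec}(\theta)=s_T$.*

**Lemma 2.** *A deterministic protocol of cost at most $TE$ names $s_T$ with probability $o(1)$, even if the server is given $M$ and $s_0$.*

**Proof of Theorem 1.** Choose $r$ with $4r/(3r+7)>4/3-\eta$. By Bertrand's postulate there is a prime $q$ with $2q^{3r+7}\le d=O(q^{3r+7})$. For large $C$, the standing assumptions hold and
$$TE=\Theta(mq^{4r})\ge md^{4/3-\eta}.$$

Suppose a protocol as in the theorem had cost at most $TE$. Extend it arbitrarily to all inputs, stopping it after $TE$ bits. By Lemma 1, decoding its output names $s_T$ with probability at least $1/2-o(1)$. Fixing its randomness contradicts Lemma 2. $\square$

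We will use one fact about Step 5 twice. Fix a regular $M$. Before conditioning, $\frac1q\sum_zA_{s,z}$ is Gaussian, with mean within $q^{-2}$ of $1$ and variance $(1+o(1))q^{-3}$. Hence
$$\text{the event in Step 5 has probability at least }\zeta\text{ for each }s. \tag{2}$$

### A.1 Analysis of the Instance

A walk *leaks* at time $t$ if $s'_t=s_t$ and $f'_t\ne f_{s_t}$. It *collides* at $(t,z)$ if $s'_t\ne s_t$ and $c(s'_t,z)=c(s_t,z)$.

**Lemma 3.** *Every walk has at most $rW\Delta^r$ times as many collisions as leaks.*

*Proof.* For $0\le i<r$, an $i$-*block* is an interval of $W^i$ times that starts at a multiple of $W^i$. We claim that an $i$-block which starts with $s'_t\neq s_t$ contains at most $\Delta^{i+1}$ collisions.

At the start of the block, $a_0=\dots=a_i$ within each of the two states. So they differ in $(a_i,\dots,a_{r-1})$. These keys stay fixed in the block. Hence the states differ throughout it, and their polynomials $P_{\cdot,i}$ are fixed and distinct. These polynomials agree at fewer than $\Delta$ points.

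For $i=0$, this bounds the number of colliding channels. For $i\ge1$, the block splits into $W$ blocks of level $i-1$, indexed by the digit $t_i$. Fewer than $\Delta$ of them contain a collision, so the claim follows by induction.

Now take a maximal interval of times on which $s'_t\ne s_t$. It starts at some time $t^0$, just after a leak. The interval $[t^0,T)$ is a disjoint union of at most $rW$ blocks. Each of these blocks that meets the maximal interval starts inside it, and so has at most $\Delta^r$ collisions. $\square$

**Proof of Lemma 1.** With probability $1-o(1)$, the following three properties hold:

- $M$ is regular.
- Every row has norm at most $2\sqrt D$.
- The Gaussian part $\omega$ of every row satisfies $|\langle\omega,v_{s,z}\rangle|\le0.04\rho D$ for all $s,z$.

Indeed, given a regular $M$, there are $mq^{O(1)}$ conditions on rows. By Eq. 2, each fails with probability at most $e^{-\Omega(q^2)}/\zeta$.

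Assume these properties. Then $A_{s,z}\in[0.95,1.05]$. By Eq. 1, a row $b$ with cell $c(s,z)$ that was not planted for $s$ satisfies
$$|\langle b,v_{s,z}\rangle|/(\rho D)\le1/2. \tag{3}$$
No clipping occurs in Step 6. On $\Theta$ we have $y=\sum_cM_cx_c$ and $\|x\|_1\le Tq\sqrt h\le D$. Therefore a row $b$ with cell $c$ satisfies
$$\big|\varphi_b-\langle b,M_cx_c\rangle/(\rho D)\big|\le\zeta\quad\text{on }\Theta. \tag{4}$$

*Admissibility.* Each affine function inside a hinge has a gradient of norm at most $D$. So every $\tilde L_k$ is convex and $D^3$-smooth, since $4QD^2\le D^3$. Thus $L_k$ is $1$-smooth. Points of $\Theta$ have norm at most $4Tq\sqrt D\le D$.

Consider the walk through the true states, with moves $f_{s_t}$ and
$$\alpha_{t,z}=A_{s_t,z}+1-\frac1q\sum_{z'}A_{s_t,z'}.$$
By Step 5 and Eq. 4, the hinges of the rows planted for the true states vanish at its point. The other hinges vanish by Eqs. 3 and 4. So the rescaled losses share a zero in the unit ball.

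*Decoding.* If $\ell(\theta)\le1/(md^8)$, then every $\tilde L_k(D\theta)\le D^{-3}$. Let $\bar\theta$ be the projection of $D\theta$ onto $\Theta$. It lies within $D^{-3/2}$ of $D\theta$. At $\bar\theta$, the argument of every hinge is therefore at most $D^{-3/2}+D^{-1/2}\le\zeta$.

Fix $t<T$. For the row $b$ planted for $s_t$ in channel $z$, with cell $c$, label $j$ and sign $\chi$, define the linear function
$$Y_z=\chi\langle b,M_cx_c\rangle/(\rho D)-\tfrac12p_c-\xi_{c,j}.$$
Eq. 4 gives $Y_z(\bar\theta)\le4\zeta$.

Write $\bar\theta$, in any way, as the expected point of a random walk. There are three cases for a walk.

- If it does not visit $c$, then $Y_z=0$.
- If it collides at $(t,z)$, then $Y_z\ge-2$ by Eq. 3.
- If $s'_t=s_t$, then $Y_z=A_{s_t,z}-\alpha_{t,z}+(\alpha_{t,z}-\frac12)\,\mathbf 1[f'_t(z)\ne f_{s_t}(z)]$.

Distinct moves differ in at least half of the channels. So in the third case, the average of $Y_z$ over $z$ is at least $-\zeta+0.2\cdot\mathbf 1[\text{leak at }t]$.

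Let $\lambda$ and $\kappa$ be the expected numbers of leaks and collisions. Averaging over $z$ and summing over $t$ gives
$$0.2\lambda-2\kappa/q\le5T\zeta .$$
Lemma 3 and the choice of $W$ give $\kappa\le q\lambda/20$. Hence $\lambda\le50T\zeta\le50/q<1/2$.

A walk without leaks ends at $s_T$. So every representation of $\bar\theta$ puts more than half of its mass on walks that end at $s_T$. At most one state has this property, and we let $\mathrm{dec}(\theta)$ be that state if it exists. $\square$

### A.2 Analysis of the Protocol

Fix a deterministic protocol as in Lemma 2. The server can simulate the devices outside the groups, so we ignore them. Let $S=TQ$ and $\delta=q^{-5}$, so that $\delta D=qQ$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^D$.

A device is *consistent* with a local transcript $\sigma$ if it would give the answers recorded in $\sigma$. Given $M$ and $s_0$, a global transcript that follows the server's strategy occurs exactly when every device is consistent with its part.

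**Alert devices.** Before Step 5, a row planted along $v$ has density
$$K(b,v)=e^{-\rho^2\|v\|^2/2}\cosh(\rho\langle b,v\rangle)$$
with respect to $\gamma$. Fix $M$, a device in group $z$, a state $s$ and a label $j$. Let $b_1,\dots,b_h$ be the device's rows with cell $c(s,z)$ and label $j$. Under the law of an ordinary device, define
$$R_{s,j}(\sigma)=\mathbb E\Big[\frac1h\sum_{i=1}^hK(b_i,v_{s,z})\ \Big|\ \text{consistent with }\sigma\Big].$$
This is the factor by which planting multiplies the probability of consistency. All row laws are absolutely continuous, so we may ignore transcripts for which this probability is zero.

The device is *alert* for $s$ at $\sigma$ if $\min_jR_{s,j}(\sigma)<0.9$. The state $s$ is *detected* at a given moment if some group has at least $n/20$ devices that are alert for $s$. Detection depends only on $M$, $s$ and the transcript. Initially no device is alert.

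**Vulnerable states.** Fix a device and a cell $c$ of its channel. Let $B$ be its rows with cell $c$, and let $B^-$ be its other rows. Let $w=(w_{b,c})_{b\in B^-}$. The device's loss is determined by $B$, $B^-$, $w$ and $(M_{c'})_{c'\ne c}$. In particular, it depends on $M_c$ only through $w$.

Fix $B^-$ and $(M_{c'})_{c'\ne c}$. For each possible value of $w$ and each $\sigma$, condition a standard Gaussian $B$ on consistency with $\sigma$. A row of $B$ is *spread* if its conditional law $\pi$ has $\mathrm{KL}(\pi\|\gamma)\le\delta D$.

Let $V(w,\sigma_0)$ be the union of the sets
$$\{v:\ \mathbb E_{b\sim\pi}K(b,v)<0.99\},$$
taken over all $\sigma$ that extend $\sigma_0$ by at most $Q$ bits and over all spread rows. A state $s$ that occupies $c$ is *vulnerable* at $\sigma_0$ if $M_cu_s\in V(w,\sigma_0)$, where $w$ takes its actual value.

Finally, $\sigma$ is *rare* for $c$ if, given $M$ and $B^-$, an ordinary device is consistent with $\sigma$ with probability less than $e^{-3S}$. There are at most $4^{S+1}$ local transcripts of length at most $S$. So an ordinary device satisfies
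$$\Pr[\text{it is consistent with some }\sigma\text{ of length}\le S\text{ that is rare for }c]\le4^{S+1}e^{-3S}\le e^{-Q}. \tag{5}$$

We need three lemmas, which are proved in Section A.3.

**Lemma 4.** *With probability at least $1-e^{-Q}$, an ordinary device has at most $Q$ vulnerable states at every $\sigma_0$ of length at most $S$.*

**Lemma 5.** *Fix $M$, and suppose that a device in group $z$ is alert for $s$ at $\sigma$, where $\sigma$ extends $\sigma_0$ by at most $Q$ bits. Condition the device on being ordinary and consistent with $\sigma$. Then, with probability at least $1/13$, either $s$ is vulnerable at $\sigma_0$ or $\sigma$ is rare for $c(s,z)$.*

**Lemma 6.** *Fix $t<T$ and a device $k$. Let $\tau$ be the transcript after a fixed number of bits, or the whole transcript if it is shorter. Let $\mathcal L$ be a set of at most $Q$ states, determined by $M$, $s_0$, $\tau$ and the rows of $k$. Then*
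$$\Pr\big[M\text{ is regular},\ k\text{ is ordinary},\ s_t\text{ is never detected up to }\tau,\ s_{t+1}\in\mathcal L\big]\le2q^{-2r-2}.$$
*The same holds with all mention of $k$ removed.*

**Proof of Lemma 2.** Divide the run into epochs $0,\dots,T-1$ of $E$ bits each. Let $\tau_i$ be the transcript at the start of epoch $i$. Let $\mathcal G_i$ be the event that $M$ is regular and that, for all $i'<i$ and $i'\le t<T$, the state $s_t$ is not detected during epoch $i'$.

Fix $0\le i\le t<T$. At a given moment of epoch $i$, call a device *light* if it has exchanged at most $Q$ bits in this epoch and at most $S$ bits in total. Let $\mathcal A_k$ be the event that $\mathcal G_i$ holds, device $k$ is ordinary, and at some moment of epoch $i$ it is both light and alert for $s_t$.

Let $\sigma_0$ be the part of $\tau_i$ that belongs to $k$. Let $\mathcal L$ be the set of states vulnerable at $\sigma_0$, or the empty set if there are more than $Q$ of them. We claim that
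$$\Pr[\mathcal G_i,\ k\text{ is ordinary},\ s_t\in\mathcal L]\le2q^{-2r-2}. \tag{6}$$
If $t\ge1$, then on $\mathcal G_i$ the state $s_{t-1}$ is never detected up to $\tau_i$, so Lemma 6 applies. If $t=0$, then $\sigma_0$ is empty and $\mathcal L$ is independent of $s_0$. The probability is then at most $Qq^{-g}$.

Next, condition on $M$, $s_0$, the moves, the locations of the readers, and the rows of all devices other than $k$, where $k$ is ordinary. Partition $\mathcal A_k$ according to the transcript at the first moment of epoch $i$ at which $k$ is light and alert. This transcript determines whether $\mathcal G_i$ holds. So each part is exactly the event that $k$ is consistent with a certain $\sigma$, and Lemma 5 applies to it. Summing over the parts and using Eq. 6, Lemma 4 and Eq. 5, we get
$$\Pr[\mathcal A_k]\le13\big(2q^{-2r-2}+2e^{-Q}\big)=O(q^{-2r-2}).$$

At any moment, at most $E/Q+TE/S\le n/50$ devices are not light. Each group has at most $n/100$ readers. So if $\mathcal G_i$ holds and $s_t$ is detected in epoch $i$, then at least $n/50$ of the $qn$ events $\mathcal A_k$ occur. By Markov's inequality, this has probability $O(q^{-2r-1})$.

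There are at most $T^2\le q^{2r}$ pairs $(i,t)$. Hence $\Pr[\mathcal G_T]=1-o(1)$. On $\mathcal G_T$, the state $s_{T-1}$ is never detected. Apply Lemma 6 once more, with $\mathcal L$ consisting of the state named by the server. It shows that the server is correct with probability $o(1)$. $\square$

### A.3 Remaining Proofs

We start with a Gaussian inequality.

**Lemma 7.** *If $\mathrm{KL}(\pi\|\gamma)\le\delta D$, then $\gamma\{v:\mathbb E_{b\sim\pi}K(b,v)<0.99\}\le e^{-\delta D}$.*

*Proof.* Suppose not, and let $\nu$ be $\gamma$ conditioned on this set. Then $\mathrm{KL}(\nu\|\gamma)\le\delta D$. Define
$$Z_\pm=\mathbb E_{\pi\otimes\nu}\exp\big(\pm\rho\langle b,v\rangle-\rho^2\|v\|^2/2\big).$$
By the choice of $\nu$, we have $(Z_++Z_-)/2<0.99$.

Talagrand's (1996) inequality states that $W_2(\pi,\gamma)^2\le2\,\mathrm{KL}(\pi\|\gamma)$, where $W_2$ is the quadratic Wasserstein distance. So $X\sim\pi$ and $Y\sim\nu$ can be coupled to standard Gaussians $U$ and $U'$ with
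$$\mathbb E\|X-U\|^2\le\beta^2D,\qquad \mathbb E\|Y-U'\|^2\le\beta^2D,\qquad\beta=\sqrt{2\delta}.$$

Let $(U,U')$ be jointly Gaussian with cross-covariance $\pm\rho\,\mathrm{Id}$. Draw $X$ from $U$ and $Y$ from $U'$ through these couplings, conditionally independently. Write $\mathbb E_\pm$ for the resulting expectations. By data processing, the mutual information satisfies
$$I(X;Y)\le-\tfrac D2\ln(1-\rho^2)\le\tfrac D2(\rho^2+\rho^4).$$
Also $\mathbb E\|Y\|^2\le(1+\beta)^2D$. The Gibbs variational principle now gives
$$\ln Z_\pm\ge\pm\rho\,\mathbb E_\pm\langle X,Y\rangle-\tfrac12\rho^2(1+\beta)^2D-\tfrac D2(\rho^2+\rho^4). \tag{7}$$

Put $\psi(U)=\mathbb E[X\mid U]$ and $\psi'(U')=\mathbb E[Y\mid U']$. Then
$$\tfrac12\big(\mathbb E_+\langle X,Y\rangle-\mathbb E_-\langle X,Y\rangle\big)=\langle\psi,\mathcal O\psi'\rangle_{L^2(\gamma)},$$
where $\mathcal O$ multiplies Hermite components of odd degree $i$ by $\rho^i$ and removes those of even degree. This operator has norm $\rho$, and it multiplies the identity map by $\rho$. The identity map has norm $\sqrt D$, and $\psi$ and $\psi'$ lie within $\beta\sqrt D$ of it. So the inner product is at least $\rho D(1-2\beta-\beta^2)$.

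Averaging the two cases of Eq. 7 and using $\rho^2D=q^2$, we obtain
$$\tfrac12(\ln Z_++\ln Z_-)\ge-q^2\big(3\beta+\tfrac32\beta^2+\tfrac12\rho^2\big)=-o(1).$$
Thus $(Z_++Z_-)/2\ge\sqrt{Z_+Z_-}\ge1-o(1)$, which is a contradiction. $\square$

**Proof of Lemma 4.** Fix a cell $c$, the rows $B^-$ and $(M_{c'})_{c'\ne c}$. Since the device is ordinary, $M_c$ is still standard Gaussian. For each fixed pair $(w,\sigma_0)$, the set $V=V(w,\sigma_0)$ does not depend on $M_c$. By Lemma 7,
$$\gamma(V)\le4^{Q+1}\,qh\,e^{-qQ}\le e^{-qQ/2}.$$

We use the geometric Brascamp–Lieb inequality (see Barthe, 1998) in its Gaussian form. Let $\Pi_i$ be orthogonal projections and $\lambda_i>0$, with $\sum_i\lambda_i\Pi_i\preceq\mathrm{Id}$. Then a standard Gaussian $U$ satisfies
$$\Pr[\Pi_iU\in V_i\text{ for all }i]\le\prod_i\Pr[\Pi_iU\in V_i]^{\lambda_i}.$$
The usual statement assumes $\sum_i\lambda_i\Pi_i=\mathrm{Id}$. This version follows by adding projections with no constraint.

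Apply it to the maps $M_c\mapsto M_cu_s$ with weights $1/\Gamma$, as Eq. 1 allows. For any $h$ fixed states,
$$\Pr[M_cu_s\in V\text{ for all of them}]\le\exp\big(-hqQ/(2\Gamma)\big).$$

There are at most $N^h$ choices of states and $4^{S+1}$ choices of $\sigma_0$, where $S\le hQ$. The table $w$ has at most $hQ$ entries, each with $q^{O(1)}$ possible values. So there are $\exp(O(hQ\ln q))$ choices in total.

Since $\Gamma=O(\ln q)$, a union bound over these choices and over the cells gives a failure probability of at most $e^{-Q}$. Outside this event, each cell has fewer than $h$ vulnerable states. There are at most $Q/h$ cells. $\square$

**Proof of Lemma 5.** Consider a value of $B^-$ for which $\sigma$ is not rare and $s$ is not vulnerable. Given this value and consistency, the law of $B$ has divergence at most $3S$ from the standard Gaussian law.

Divergence from a product measure is at least the sum of the divergences of the marginals. So at most $3S/(\delta D)=3T/q\le h/100$ rows fail to be spread. Since $s$ is not vulnerable, each spread row has $\mathbb E\,K(b,v_{s,z})\ge0.99$. For every label, the average in the definition of $R_{s,j}(\sigma)$ therefore has conditional expectation at least $0.98$.

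Some label has $R_{s,j}(\sigma)<0.9$, and $K\ge0$. Hence such values of $B^-$ have conditional probability less than $0.9/0.98<12/13$. $\square$

**Proof of Lemma 6.** Condition on a regular $M$, on $s_0$, and on the moves of all states with time less than $t$. This fixes $s=s_t$. Condition further on the moves, the readers and the readers' rows of all other states. If $k$ is specified, condition also on $k$ being ordinary and on its rows.

Call the remaining devices *free*. Each group has at least $0.98n$ of them. The move $f=f_s$ is still uniform, and the readers of $s$ are independent and uniform among the free devices of their groups. By Eq. 2, we may omit Step 5 for $s$ at the price of a factor $1/\zeta$.

Stop the protocol at $\tau$ or at the first detection of $s$, whichever comes first. If detection occurs, set $\mathcal L=\emptyset$. Let $\mathbb E_0$ be the expectation over the stopped transcript when all free devices are ordinary.

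Let $F_z(j)$ be the average of $R_{s,j}$ over the free devices of group $z$, at the stopped transcript. One bit changes only one local transcript. So each group has at most $n/20+1$ alert devices, and
$$F_z(j)\ge0.8\quad\text{for all }z\text{ and }j. \tag{8}$$

Fix $f$ and $I\subseteq\mathbb F_q$, and suppose that we plant readers only in the channels of $I$. Relative to $\mathbb E_0$, the stopped transcript then has likelihood ratio $\prod_{z\in I}F_z(f(z))$. This product therefore has mean $1$ for every $I$. Expanding gives
$$\mathbb E_0H_I=0.2^{|I|},\qquad\text{where }H_I=\prod_{z\in I}\big(F_z(f(z))-0.8\big). \tag{9}$$
By Eq. 8, every $H_I$ is nonnegative.

With readers in all channels, the probability that $s_{t+1}\in\mathcal L$ equals
$$\mathbb E_0\mathbb E_f\Big[\mathbf 1[s_{t+1}\in\mathcal L]\prod_zF_z(f(z))\Big]=\sum_{I\subseteq\mathbb F_q}0.8^{\,q-|I|}\ \mathbb E_0\mathbb E_f\big[\mathbf 1[s_{t+1}\in\mathcal L]\,H_I\big].$$

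Suppose $|I|\le q/4$. The lowest $|I|$ coefficients of $f$ are not part of its key. By interpolation, the values $(f(z))_{z\in I}$ are then independent of the key. Distinct keys give distinct states $s_{t+1}$. So, for each transcript,
$$\mathbb E_f\big[\mathbf 1[s_{t+1}\in\mathcal L]\,H_I\big]\le Qq^{-g}\,\mathbb E_fH_I.$$
By Eq. 9, these sets $I$ contribute at most $Qq^{-g}$ in total.

By Eq. 9 and Hoeffding's inequality, the sets with $|I|>q/4$ contribute at most
$$\Pr[\mathrm{Bin}(q,0.2)>q/4]\le e^{-q/200}.$$
Restoring Step 5, the probability in the lemma is at most
$$\frac{Qq^{-g}+e^{-q/200}}{\zeta}\le2q^{-2r-2}.\qquad\square$$
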